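# A short proof of the ApproxInter guarantee, with corrected confidence parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The ApproxInter algorithm of Jaroszewicz, Scheffer and Simovici samples from a database and a Bayesian network to find the $n$ attribute sets on which the two disagree most. Their main theorem asserts termination, accuracy $\varepsilon$ with confidence $1-\delta$, and a sample bound of $O(|Z|\varepsilon^{-2}\log\frac1\delta)$ for $|Z|$ attributes. We show that the confidence claim fails with the parameters stated in their proof, in the variant that samples only the network. We then give a short proof of all three conclusions for the algorithm with Hoeffding bounds and two corrected confidence parameters. Batch sizes may depend on the data. If they are fixed in advance, it also suffices to call the unchanged algorithm with a smaller $\delta$. The sample bound assumes bounded domains, equal sampling rates and batches of size $O(\varepsilon^{-2}\log\frac1\delta)$.

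## 1 Introduction

A pattern is worth reporting when the user's knowledge does not already explain it. Jaroszewicz, Scheffer and Simovici (2009), cited below as JSS, encode that knowledge in a Bayesian network and rank attribute sets by how far the data depart from it. Their Theorem 2 is the guarantee for ApproxInter, a sampling algorithm that finds the top of this ranking. Its proof uses four lemmas and a loop invariant, which supplies each discarded set with $n$ surviving sets that are at least as good.

We give a proof that needs no invariant. When the estimates are accurate, a set is discarded only if $n$ sets are strictly more interesting. This is a fact about true values, so it does not matter whether those $n$ sets survive. If the output were wrong, the best set missing from it would be beaten by at most $n-1$ sets. It would therefore still be present at the end, where the stopping test rules it out. One lemma provides the required accuracy.

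The theorem cannot be proved exactly as stated. JSS divide the error probability among the sets that have survived so far, although the same observations selected those survivors. We show by a counterexample that this can break the guarantee. **Our result is therefore the full conclusion of their theorem for corrected confidence parameters.** The steps of the algorithm, the form of its Hoeffding bounds and the order of its sample bound are unchanged. We make no claim for the normal approximations that JSS offer as an alternative.

Section 2 reviews earlier work and Sect. 3 fixes notation. Section 4 states the algorithm and the results, and Sect. 5 concludes. Appendix A contains the whole proof. Appendix B contains the counterexample, on which the proof does not depend.

## 2 Previous work

### 2.1 Mining patterns relative to a Bayesian network

The interestingness measure is due to Jaroszewicz and Simovici (2004). The sampling algorithm first appeared in Jaroszewicz and Scheffer (2005). It combines Apriori candidate generation (Agrawal and Srikant 1994) with sequential sampling in the manner of Scheffer and Wrobel (2002). We know of no proof of its guarantee other than those in the 2005 paper and in JSS.

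### 2.2 Selecting the best alternatives by sampling

Elimination by confidence intervals is the method of Hoeffding races (Maron and Moore 1994) and successive elimination (Even-Dar et al. 2006). Kalyanakrishnan et al. (2012) and Kaufmann and Kalyanakrishnan (2013) treat the selection of several best alternatives. We take two ideas from this literature: make the intervals valid for all sample sizes at once, and observe that valid intervals never eliminate a top alternative. The time-uniform inequality we use is also standard; see Howard et al. (2020).

Huang et al. (2026) discuss the selection bias that sample reuse causes in knockout tournaments. They remove it by dividing the error probability among all potential opponents. Our correction is of the same kind.

## 3 Definitions and notation

Let $Z$ be a set of $m$ attributes, each with at most $r$ values. An *attribute set* is a nonempty $I\subseteq Z$, and a *cell* of $I$ is an element of its domain $\mathrm{Dom}(I)$. The total number of cells is
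$$M=\sum_I|\mathrm{Dom}(I)|\le(r+1)^m .$$

Let $P^D_I$ and $P^{BN}_I$ be the distributions of $I$ in the database and in the network. With $\|\cdot\|$ the maximum norm, the *interestingness* and *support* of $I$ are
$$\mathcal I(I)=\|P^D_I-P^{BN}_I\|,\qquad \mathrm{supp}(I)=\max\{\|P^D_I\|,\|P^{BN}_I\|\}.$$
Two nonnegative numbers differ by at most the larger one, and adding attributes only splits cells. Hence
$$\mathcal I(J)\le\mathrm{supp}(J)\le\mathrm{supp}(K)\qquad\text{whenever }K\subseteq J.\tag{1}$$

**Definition 1** Let $1\le n<2^m$ and $\varepsilon,\delta\in(0,1)$. The *$n$ approximately most interesting attribute sets problem* asks for a collection $G$ that, with probability at least $1-\delta$, has $n$ members and satisfies
$$\mathcal I(I')\le\mathcal I(I)+\varepsilon\qquad\text{for all }I\in G,\ I'\notin G.\tag{2}$$

The empty set has interestingness zero and can be ignored. As in the Hoeffding analysis of JSS, observations are independent draws from $P^{BN}$ and $P^D$. The database may be a table sampled with replacement or an infinite i.i.d. stream. A hat marks a quantity computed from observed frequencies.

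## 4 Approximate discovery of interesting attribute sets

### 4.1 The algorithm

The description below follows Sect. 6.1 and Appendix A of JSS, in particular their Eqs. 32, 37, 45 and 49. Their pseudocode figure was absent from the copy available to us, and all our statements refer to the algorithm as written here. In step 2e we follow their Sect. 6.1, since the signs in their Eq. 41 are reversed.

**Algorithm ApproxInter**

1. Let $H_1=C_1$ consist of all singletons.
2. For rounds $i=1,2,\dots$:
   - (a) Draw a nonempty batch from the network and one from the database.
   - (b) Estimate each $I\in H_i$ from all observations drawn since it entered. Let the *champions* $H_i^*$ be the $n$ sets with the largest $\hat{\mathcal I}$, or all of $H_i$ if it has fewer. Put $\theta=\min_{I\in H_i^*}\bigl(\hat{\mathcal I}(I)-E_{\mathcal I}(I)\bigr)$.
   - (c) *Prune* each $K\in H_i\setminus H_i^*$ with $\widehat{\mathrm{supp}}(K)+E_s(K)\le\theta$: remove it and its supersets from $H_i$ and $C_i$.
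   - (d) *Reject* each $K\in H_i\setminus H_i^*$ with $\hat{\mathcal I}(K)+E_{\mathcal I}(K)\le\theta$: remove it from $H_i$.
   - (e) Stop if $C_i=\emptyset$ and $\hat{\mathcal I}(I)-E_{\mathcal I}(I)>\hat{\mathcal I}(I')+E_{\mathcal I}(I')-\varepsilon$ for all $I\in H_i^*$ and $I'\in H_i\setminus H_i^*$.
   - (f) Stop if $C_i=\emptyset$ and $E_d\le\varepsilon/2$.
   - (g) Let $C_{i+1}$ consist of the sets of size $i+1$ that contain no pruned set. These are the Apriori candidates.
   - (h) Put $H_{i+1}=H_i\cup C_{i+1}$.
3. Return $G=H_i^*$.

Table 1 gives the bounds. There $a$ and $b$ are the numbers of network and database observations used for $I$, and $d=|\mathrm{Dom}(I)|$. The minima of $a$ and $b$ over the current $H_i$ are $n^{BN}$ and $n^D$, with $\min\emptyset=\infty$.

**Table 1** The Hoeffding bounds of JSS, with confidence parameters $\alpha$ and $\gamma$

| Bound | Value |
|---|---|
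| $E_{\mathcal I}(I)$ | $\sqrt{\frac12\left(\frac1a+\frac1b\right)\log\frac{2d}{\alpha}}$ |
| $E_s(I)$ | $\sqrt{\frac1{2\min(a,b)}\log\frac{4d}{\alpha}}$ |
| $E_d$ | $\sqrt{\frac12\left(\frac1{n^{BN}}+\frac1{n^D}\right)\log\frac2\gamma}$ |

In the *network-only variant*, $P^D$ is computed exactly. Then $b=n^D=\infty$, and $E_s$ is replaced by $E_{\mathcal I}$.

The parameters of JSS, with $|H_i|$ in $\alpha$ taken at the start of the round, are
$$\alpha=\frac{\delta}{3|H_i|\,i(i+1)},\qquad \gamma=\frac{\delta\left(1-\frac23\cdot\frac{i}{i+1}\right)}{\sum_{I\in H_i}|\mathrm{Dom}(I)|}.\tag{3}$$
We replace them with
$$\alpha=\frac\delta3\,w(I)\,v(a)\,v(b),\qquad\gamma=\Bigl(\frac{\delta}{12M}\Bigr)^2,\tag{4}$$
where $w(I)=1\big/\bigl(m\binom m{|I|}\bigr)$, $v(k)=1/(k(k+1))$ and $v(\infty)=1$. Note that $\sum_Iw(I)=\sum_{k=1}^\infty v(k)=1$. Since $\log(1/w(I))\le(|I|+1)\log m$, the intervals for small sets still depend only logarithmically on $m$.

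### 4.2 The guarantee

**Theorem 1** *Run ApproxInter, in either variant, with the bounds of Table 1 and the parameters (4). Let the batch sizes depend in any way on earlier observations.*

1. *The algorithm always terminates, even on an infinite stream.*
2. *With probability at least $1-\delta$ it returns $n$ attribute sets satisfying (2).*
3. *Suppose that the sampled sources have equal batch sizes in each round. Outside the first $m$ rounds and the last round, the algorithm draws fewer than*
$$N_0=\frac8{\varepsilon^2}\log\frac{17M}\delta$$
*observations from each. In particular, for fixed $r$, $\delta\le\frac12$ and batches of size $O(\varepsilon^{-2}\log\frac1\delta)$, it draws $O(|Z|\varepsilon^{-2}\log\frac1\delta)$ observations in all.*

The sample count of JSS likewise takes equal sample sizes and treats $r$ as constant. Some limit on batch sizes is needed for any bound on the total, since a single batch could otherwise exceed it.

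The correction can also be made without changing the algorithm.

**Corollary 1** *Fix the batch sizes in advance. Run ApproxInter with the bounds of Table 1 and the original parameters (3), but with $\delta'=(\delta/(12M))^2$ in place of $\delta$. Then the three conclusions of Theorem 1 hold, with $N_0=4\varepsilon^{-2}\log(6M/\delta')$.*

Some correction is necessary.

**Proposition 1** *Consider the network-only variant with Hoeffding bounds and the parameters (3). There is a sequence of inputs with $n=1$, $r=4$ and batch sizes fixed in advance, along which $\Pr[(2)\text{ fails}]/\delta\to\infty$.*

The step of JSS that fails is the passage from their Eq. 44 to Eq. 46. It applies a bound valid for a fixed attribute set to the members of the random collection $H_i$.

## 5 Conclusions

With confidence parameters that do not depend on which sets survive, the guarantee for ApproxInter with Hoeffding bounds follows from one accuracy lemma and a count of the sets that beat the best omitted one. Our counterexample to the original parameters is asymptotic and concerns the network-only variant. It says nothing against the experimental findings of JSS.

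## Appendix A: Proof of Theorem 1

### A.1 The algorithm stops within the sample bound

After round $m$ no set enters and $C_i=\emptyset$. Step 2f then stops the algorithm at the latest when $N_0$ further observations have been drawn from each sampled source, because $N_0\ge4\varepsilon^{-2}\log(2/\gamma)$. Batches are nonempty, so this happens after finitely many rounds. As $\log M\le m\log(r+1)$, parts 1 and 3 follow.

### A.2 The estimates are accurate

We use two standard inequalities. If $S$ is a sum of independent variables with ranges of lengths $c_j$, then (Hoeffding 1963)
$$\Pr[|S-\mathbb ES|\ge t]\le2\exp\Bigl(-2t^2\Big/\sum_jc_j^2\Bigr).\tag{5}$$
If $\xi_k$ is the frequency of an event in the first $k$ of a sequence of i.i.d. trials, minus its probability, then for $\Lambda>0$
$$\Pr\Bigl[\exists k\ge1:\ |\xi_k|\ge\frac\varepsilon8+\frac\Lambda{\varepsilon k}\Bigr]\le2e^{-\Lambda}.\tag{6}$$
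Indeed, a centered indicator $X$ has $\mathbb Ee^{\pm\varepsilon X}\le e^{\varepsilon^2/8}$ (Hoeffding 1963). So $\exp(\pm\varepsilon k\xi_k-\varepsilon^2k/8)$ are nonnegative supermartingales starting at 1, and each ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$ (Ville 1939).

**Lemma 1** *With probability at least $1-\delta$, the following hold throughout the run for all $I\in H_i$:*

*(a) $|\hat{\mathcal I}(I)-\mathcal I(I)|<E_{\mathcal I}(I)$ and $|\widehat{\mathrm{supp}}(I)-\mathrm{supp}(I)|<E_s(I)$;*

*(b) if $E_d\le\varepsilon/2$, then $|\hat{\mathcal I}(I)-\mathcal I(I)|<\varepsilon/2$.*

*Proof* View each source as an infinite i.i.d. sequence. A set $I$ can enter only in round $|I|$. How much is read before that round, or before an earlier stop, depends only on the entries already read. The unread parts are therefore again independent i.i.d. sequences.

For a cell of $I$, let $\xi_a$ and $\eta_b$ be the errors of its frequencies in the first $a$ and $b$ entries of these two sequences, with $\eta_\infty=0$. They are defined whether or not the algorithm ever uses them. By the triangle inequality, the error of $\hat{\mathcal I}(I)$ is at most the largest $|\xi_a-\eta_b|$ over the cells of $I$. The error of $\widehat{\mathrm{supp}}(I)$ is at most the largest $|\xi_a|$ or $|\eta_b|$.

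(a) For fixed $I,a,b$ and a fixed cell, (5) gives
$$\Pr\bigl[|\xi_a-\eta_b|\ge E_{\mathcal I}(I)\bigr]\le\frac\alpha d,\qquad\Pr\bigl[\max(|\xi_a|,|\eta_b|)\ge E_s(I)\bigr]\le\frac\alpha d.$$
Summing over the $d$ cells and over all $I,a,b$ shows that (a) fails with probability at most $\sum_{I,a,b}2\alpha=2\delta/3$.

(b) Apply (6) with $\Lambda=\log(12M/\delta)$ to all $M$ cells and each sampled source. Except with probability $4Me^{-\Lambda}=\delta/3$, every cell satisfies
$$|\xi_a-\eta_b|<\frac\varepsilon4+\frac\Lambda\varepsilon\Bigl(\frac1a+\frac1b\Bigr)\qquad\text{for all }a,b.$$
Since $\log(2/\gamma)\ge2\Lambda$, the condition $E_d\le\varepsilon/2$ gives $\Lambda(1/a+1/b)\le\varepsilon^2/4$ for every $I\in H_i$. The right side is then at most $\varepsilon/2$. ∎

### A.3 Accurate estimates give a correct output

Assume (a) and (b). Call a set *discarded* once it is rejected or contains a pruned set. At the stop $C_i=\emptyset$, so every set of size at least $i$ is discarded. Every smaller set that is not discarded has entered and never left. Thus each set is discarded or lies in the final $H_i$.

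A round that discards anything has $n$ champions, and by (a) they all have interestingness above $\theta$. By (a) and (1), the sets it discards have interestingness below $\theta$. So no champion is discarded in its own round, and
$$\text{for every discarded set there are }n\text{ strictly more interesting sets.}\tag{7}$$
In particular the $n$ most interesting sets reach the final $H_i$, so $|G|=n$.

Suppose that (2) fails. Let $I'$ be a most interesting set outside $G$, and take $I\in G$ with $\mathcal I(I')>\mathcal I(I)+\varepsilon$. Every set strictly more interesting than $I'$ lies in $G\setminus\{I\}$, which has $n-1$ members. By (7), $I'$ lies in the final $H_i$.

Put $e=E_{\mathcal I}$ if the run stopped in step 2e, and $e\equiv\varepsilon/2$ if it stopped in step 2f. Then
$$\mathcal I(I)>\hat{\mathcal I}(I)-e(I)\ge\hat{\mathcal I}(I')+e(I')-\varepsilon>\mathcal I(I')-\varepsilon .$$
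The outer inequalities come from Lemma 1. The middle one is the stopping test in the first case, and says $\hat{\mathcal I}(I)\ge\hat{\mathcal I}(I')$ in the second. This contradicts the choice of $I$ and proves Theorem 1. ∎

*Proof of Corollary 1* Now $\alpha\le\alpha_i:=\delta/(3Mi(i+1))$, so the intervals are at least as wide as those for the nonrandom $\alpha_i$. The counts $a,b$ are determined by $I$ and $i$. In Lemma 1(a) we may therefore sum $2\alpha_i$ over all $i$ and the at most $M$ sets $I$, which gives at most $2\delta/3$. Moreover $\delta'/(3M)\le\gamma\le\delta'$. The upper bound is all that Lemma 1(b) needs, and the lower bound gives the stated $N_0$ in A.1. Section A.3 is unchanged. ∎

## Appendix B: Proof of Proposition 1

In the example, pruning singles out one of many equally good pairs, and the observations that save this pair also inflate its estimate. Then $|H_i|$ collapses, the intervals shrink, and step 2e accepts the pair.

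### B.1 The instance

Let $q\to\infty$ through the integers, and put
$$N=\lceil\log^2q\rceil,\qquad u=\sqrt{\frac{\log q}{36N}},\qquad\delta=q^{-0.65},\qquad\varepsilon=4.25u,\qquad n=1.$$
The batch sizes are $17N,N,1,1,\dots$. Call $(p-\frac12)/u$ the *score* of a number $p$. We have $u\to0$ and $Nu\to\infty$, so rounding a count or adding one observation changes the scores below by $o(1)$.

Let $\ell=\lceil N(\frac12+4.26u)\rceil$ and $\tau=(\ell+\frac14)/N$. The score of $\tau$ is $4.26+o(1)$, and for large $q$
$$\frac12+\varepsilon<\frac\ell N<\tau<\frac{\ell+1}{N+1}.\tag{8}$$

The attributes are $T,A_1,\dots,A_q,B_1,\dots,B_q$ and $q^9$ padding attributes, all with domain $\{0,1,2,3\}$. In both distributions they are independent and uniform on $\{1,2,3\}$, with these exceptions:

- In the database, $T$ is 0 with probability $\tau$ and otherwise uniform on $\{1,2,3\}$. A finite table realizes this, since $\tau$ is rational.
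- In the network, $A_j$ is 0 with probability $\frac12$ and otherwise uniform on $\{1,2,3\}$, and $B_j$ is a copy of $A_j$.

Call the sets $A_j$, $B_j$ and $A_jB_j$ *family $j$*. Each has interestingness $\frac12$, whereas $\mathcal I(T)=\tau$. By (8), returning a family member violates (2). Apart from the all-zero cells of $T$ and of the family members, every cell of a singleton or pair has probability at most $\frac13$ in both distributions.

### B.2 An event much more probable than δ

Let $F$ be the event that, in each of the first two batches, every cell of every singleton and pair has frequency within $0.01$ of its network probability. By (5), $F$ fails with probability at most $q^{O(1)}e^{-N/5000}=o(\delta)$. On $F$, during the first three rounds:

- $\hat{\mathcal I}(T)=\tau$;
- for a member of family $j$, both $\hat{\mathcal I}$ and $\widehat{\mathrm{supp}}$ equal the frequency of $A_j=0$ in that member's sample;
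- every other singleton or pair has $\hat{\mathcal I}\le\widehat{\mathrm{supp}}\le0.35$. We call these sets *light*.

Let $X_j$ and $Y_j$ be the scores of the frequency of $A_j=0$ in the first and second batches. The pooled score is $W_j=(17X_j+Y_j)/18$. Let $F_j$ be the event that

1. $A_j=0$ occurs exactly $\lceil17N(\frac12+0.815u)\rceil$ times in the first batch, exactly $\ell$ times in the second, and once in the third; and
2. $|X_k|\le1.5$, $Y_k\le4.25$ and $W_k\le1.002$ for all $k\ne j$.

By the one-sided form of (5), a score from $sN$ observations exceeds $t>0$ with probability at most $q^{-st^2/18}$, and symmetrically for $-t$. The exponent $st^2/18$ exceeds 1 for all three thresholds in condition 2. That condition therefore has probability $1-o(1)$, and it is independent of condition 1.

By Stirling's formula, such a score equals a given attainable value $t+o(1)$ with probability
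$$\exp\bigl(-2sNu^2(t+o(1))^2+O(Nu^4+\log N)\bigr)=q^{-st^2/18+o(1)}.$$
Since $(17\cdot0.815^2+4.26^2)/18<1.636$, we get $\Pr[F_j]\ge q^{-1.64}$ for large $q$.

On $F_j$ we have $W_j=1.0063\ldots+o(1)>1.002$, so the events $F_j$ are disjoint. Hence $F\cap\bigcup_jF_j$ has probability at least $q^{-0.64}-o(\delta)$, and the ratio of this to $\delta$ tends to infinity.

### B.3 The algorithm errs on this event

Assume $F\cap F_j$. Suppose that $i\le3$, that $|H_i|=q^{h+o(1)}$, and that a singleton or pair has $sN+O(1)$ observations. By (3), its bound $E_{\mathcal I}=E_s$, in units of $u$, is
$$\sqrt{18(h+0.65)/s}+o(1).$$
In each round below $\theta=\frac12+o(1)$, so all light sets present are pruned.

*Round 1.* Here $h=9$ and $s=17$, so all bounds exceed $3.1$. The champion is $T$, and $\theta$ has score below $1.2$. Every $A_k$ and $B_k$ has an upper confidence limit with score above $-1.5+3.1$. Thus exactly the padding attributes are removed, and $C_1\ne\emptyset$.

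*Round 2.* Now $H_2$ consists of $2q+1$ singletons and all their pairs, so $h=2$. By (8) and the definition of $F_j$, the champion is still $T$. Singletons have bound $\sqrt{2.65}+o(1)$. So $A_k$ and $B_k$ are pruned if
$$W_k\le4.26-2\sqrt{2.65}+o(1)=1.0042\ldots+o(1),$$
and are kept otherwise. This removes every family except family $j$. The pair $A_jB_j$ stays, because its estimate $\ell/N$ exceeds $\theta$. Hence $C_2=\{A_jB_j\}$, the run continues, and $C_3=\emptyset$.

*Round 3.* Now $H_3=\{T,A_j,B_j,A_jB_j\}$, so $h=0$. The pair has estimate $(\ell+1)/(N+1)$ and becomes champion by (8). Its bound is $\sqrt{11.7}+o(1)$, and the singletons have bound $\sqrt{0.65}+o(1)$. The score of $\theta$ is $0.839\ldots+o(1)$, which is below the scores of all four estimates, so nothing is removed.

Finally, the champion has the largest estimate and $\sqrt{11.7}+\sqrt{0.65}<4.23<\varepsilon/u$. Step 2e therefore stops the run and returns $A_jB_j$, in violation of (2). ∎

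## References

Agrawal R, Srikant R (1994) Fast algorithms for mining association rules. In: Proc VLDB

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. J Mach Learn Res 7:1079–1105

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Howard SR, Ramdas A, McAuliffe J, Sekhon J (2020) Time-uniform Chernoff bounds via nonnegative supermartingales. Probab Surv 17. arXiv:1808.03204

Huang S, Zhong Y, Jiang G (2026) Reusing samples for the knockout-tournament-type ranking and selection procedures. arXiv:2612.38991

Jaroszewicz S, Scheffer T (2005) Fast discovery of unexpected patterns in data, relative to a Bayesian network. In: Proc KDD. doi:10.1145/1081870.1081887

Jaroszewicz S, Scheffer T, Simovici DA (2009) Scalable pattern mining with Bayesian networks as background knowledge. Data Min Knowl Disc 18. doi:10.1007/s10618-008-0102-5

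Jaroszewicz S, Simovici DA (2004) Interestingness of frequent itemsets using Bayesian networks as background knowledge. In: Proc KDD, pp 178–186

Kalyanakrishnan S, Tewari A, Auer P, Stone P (2012) PAC subset selection in stochastic multi-armed bandits. In: Proc ICML, pp 655–662

Kaufmann E, Kalyanakrishnan S (2013) Information complexity in bandit subset selection. In: Proc COLT

Maron O, Moore AW (1994) Hoeffding races: accelerating model selection search for classification and function approximation. In: Advances in Neural Information Processing Systems 6

Scheffer T, Wrobel S (2002) Finding the most interesting patterns in a database quickly by using sequential sampling. J Mach Learn Res 3:833–862

Ville J (1939) Étude critique de la notion de collectif. Gauthier-Villars, Paris
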